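\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\reals{\mathbb{R}}

\title{A Short Proof of Heavy Ball Acceleration under Averaged-Out Non-Convexity, with a Corrected Burn-in and No Co-Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lin, Wibisono and Hu (2022) state that Heavy Ball (HB) attains an accelerated linear rate after $\tilde\Theta(L/\mu)$ iterations on Polyak-\L{}ojasiewicz functions with a positive definite average Hessian. Their proof rests on a long eigenvector computation and needs a co-diagonalization condition. Its burn-in step also has a known sign error. We show that the statement as printed is false for every choice of its constants, and we give a short, self-contained proof of a corrected statement. The correction is a safeguard during the burn-in, which never acts on a run for which the original conclusions hold. We obtain the original instantaneous rate and the original order of the burn-in time, in every dimension and without co-diagonalization. One identity replaces the eigenvector computation: if $P$ is the eigenvector matrix of the HB dynamic, then $PP^*$ is an affine function of the average Hessian and the momentum parameter.
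\end{abstract}

\section{Introduction}

Heavy Ball \citep{P64} adds a multiple of the previous step to the update of gradient descent (GD). On strongly convex quadratics, this improves the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Beyond quadratics the improvement persists near a minimizer \citep{P64,WLA21,KW24}, while far from it the method can cycle \citep{LRP16,GTD25a,FHDA26}. \citet{WLWH22} proposed a non-asymptotic guarantee from an arbitrary initial point under the Polyak-\L{}ojasiewicz (PL) condition. It is based on the following notion.

\begin{definition}[\citealp{WLWH22}]
Fix a global minimizer $w_*$ of a twice differentiable $f:\reals^d\to\reals$. The \textbf{average Hessian} at $w$ is
\[
H_f(w):=\int_0^1\nabla^2 f\big(\sigma w+(1-\sigma)w_*\big)\,d\sigma .
\]
The non-convexity is \textbf{averaged-out} at $w$ if $H_f(w)$ is positive definite.
\end{definition}

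Their main theorem (Theorem~3 in the version of August 2023) says that, after a burn-in, HB contracts at the rate $1-\Theta(1/\sqrt{\kappa_t})$, where $\kappa_t:=L/\lambda_{\min}(H_f(w_t))$. Two problems have since appeared. The authors' erratum adds a co-diagonalization condition, which they verify for diagonal Hessians, and leaves the general case open. Separately, \citet{GTD25b} found a sign error in the analysis of the burn-in.

Our goal is a simple proof of this theorem. \textbf{We do not prove the printed statement, because it is false} (Proposition~\ref{prop:false}). We prove it with two changes. The method gets the safeguard in line~5 of Algorithm~\ref{alg}, and the constants in the non-accelerated bound on the Lyapunov function are weakened. The two acceleration claims are proved in full, under fewer assumptions.

\begin{algorithm}[t]
\caption{Heavy Ball with a safeguarded burn-in (plain HB omits line 5)}\label{alg}
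\begin{algorithmic}[1]
\STATE Input: step size $\eta$, constant $c\in(0,1)$, rate $\rho$, burn-in length $\tau$, and $w_0=w_{-1}\in\reals^d$.
\STATE Notation: $E_t:=f(w_t)-f(w_*)+\frac{1}{4\eta}\|w_t-w_{t-1}\|^2$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $\beta_t=\big(1-c\sqrt{\eta\lambda_{\min}(H_f(w_t))}\big)^2$ and $w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1})$.
\STATE If $t<\tau$ and $E_{t+1}>e^{-2\rho(t+1)}E_0$, redo this step with $\beta_t=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mdframed}
\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $f$ be $\mu$-PL and $L$-smooth, with a Lipschitz Hessian that need not be diagonal. If the non-convexity is averaged-out along the iterates of Algorithm~\ref{alg}, with the margin that the original hypotheses imply, then for some $t_0=\tilde\Theta(L/\mu)$ and all $T\ge t_0$,
\[
\|w_{T+1}-w_*\|\le\prod_{t=t_0}^{T}\Big(1-\Theta\Big(\frac1{\sqrt{\kappa_t}}\Big)\Big)\,\|w_{t_0}-w_*\| .
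\]
\end{theorem}
\end{mdframed}

The contributions are as follows.
\begin{itemize}
\item We bound the instantaneous rate of HB by subtracting two explicit real matrices (Lemma~\ref{lem:gram}). The argument has no case distinctions and treats adaptive and constant momentum alike. It also removes the co-diagonalization condition.
\item We show that no choice of the constants makes the printed theorem true, and we repair the burn-in with a safeguard whose analysis is a single GD step.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $M^*$ is the conjugate transpose of $M$. The notation $\tilde\Theta$ hides logarithmic factors. We fix constants $c\in(0,1)$ and $c_\eta,\tilde c\in(0,1]$, and write $f_*:=f(w_*)$, $H_t:=H_f(w_t)$, $\xi_t:=w_t-w_*$, and
\begin{equation}\label{eq:par}
\eta:=\frac{c_\eta}{L},\qquad
s_t:=\sqrt{\eta\lambda_{\min}(H_t)}=\sqrt{\frac{c_\eta}{\kappa_t}},\qquad
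\rho:=\frac{\tilde c\,c_\eta^2\mu}{4L}\le\frac{\eta\mu}{4},\qquad
K:=\frac{3}{(1-c)\rho}.
\end{equation}

\noindent\textbf{Definitions:} A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-PL if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f_*)$ for all $w$. We use the standard consequences of $L$-smoothness:
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad
\|\nabla f(x)\|^2\le2L(f(x)-f_*),\qquad \eta H_t\preceq I .
\]
In particular, $\mu\le L$ for a non-constant $f$. The following assumption is the one made by \citet{WLWH22}.

\medskip
\noindent\textbf{Assumption $\clubsuit$:} \textit{$f$ is twice differentiable, $L$-smooth and $\mu$-PL, and $\nabla^2f$ is $L_H$-Lipschitz.}

\subsection{Prior analyses of HB beyond quadratics}\label{sec:prior}

Since $\nabla f(w_t)=H_t\xi_t$, an HB step can be written as $z_{t+1}=A_tz_t$, where
\[
z_t:=\begin{bmatrix}\xi_t\\ \xi_{t-1}\end{bmatrix},\qquad
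A_t:=\begin{bmatrix}B_t&-\beta_tI\\ I&0\end{bmatrix},\qquad
B_t:=(1+\beta_t)I-\eta H_t .
\]

\noindent\textbf{Prior approach 1 (freezing the Hessian):} One compares $A_t$ with a fixed matrix. \citet{P64} obtains an asymptotic local rate in this way, and \citet{KW24} extend it to $C^4$ functions under PL. \citet{WLA21} obtain a non-asymptotic local rate by summing the perturbations. These results use a constant momentum parameter and a start near a solution.

\medskip
\noindent\textbf{Prior approach 2 (energy functions):} \citet{DKP18} prove a global, non-accelerated rate under PL. For strongly convex functions with a Lipschitz Hessian, \citet{O26} halves the optimality gap in $O(\kappa^{3/4})$ iterations, using a step size that shrinks as $\kappa$ grows. The result closest to our corrected statement is that of \citet{L26}. They treat strongly convex functions with a H\"older Hessian and constant momentum. They build an invariant region from a corrected energy, reach it by a GD warm-up, and then obtain an asymptotic accelerated rate by linearization. Our argument needs no convexity, and it bounds every step after an explicit time.

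\medskip
\noindent\textbf{Prior approach 3 (diagonalizing at every step):} This is the approach of \citet{WLWH22}, based on the diagonalization of \citet{WLA21}. Their theorem is stated in its terms, so we derive it here.

Let $H_t\succ0$ and $\beta_t=r^2$ with $r:=1-cs_t$. Let $u$ range over an orthonormal eigenbasis of $H_t$. If $H_tu=\lambda u$, then $B_tu=bu$ with $b=1+r^2-\eta\lambda$. From $s_t^2\le\eta\lambda\le1$ we get
\begin{equation}\label{eq:b}
0<b\le 2r-(1-c^2)s_t^2 .
\end{equation}
So $x^2-bx+\beta_t$ has two non-real roots $\zeta,\bar\zeta$, with $\zeta+\bar\zeta=b$ and $|\zeta|^2=\beta_t$. The vectors $(\zeta u,u)$ and $(\bar\zeta u,u)$ are eigenvectors of $A_t$ for $\zeta$ and $\bar\zeta$. Taking these $2d$ independent vectors as the columns of $P_t$ gives $A_t=P_tD_tP_t^{-1}$, where $D_t$ is diagonal and $\|D_t\|=1-cs_t$.

\begin{definition}[\citealp{WLWH22}]
The \textbf{instantaneous rate} at $t$ is $\|\Psi_t\|$, where $\Psi_t:=D_tP_t^{-1}P_{t-1}$.
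\end{definition}

If this momentum is used at the steps $m,\dots,t-1$, where $m<t$, then regrouping the product $A_{t-1}\cdots A_m$ gives
\begin{equation}\label{eq:tele}
z_t=P_{t-1}\,\Psi_{t-1}\cdots\Psi_{m+1}\,D_mP_m^{-1}z_m .
\end{equation}
\citet{WLWH22} factor $P_t=O_tQ_t$, where the orthogonal matrix $O_t$ carries the eigenbasis of $H_t$ and $Q_t$ is block diagonal. They then compute the singular values of the complex $2\times2$ blocks of $Q_t^{-1}Q_{t-1}$. This ignores the rotation of the eigenbasis, so they must assume the \emph{co-diagonalization} condition
\[
\spadesuit:\quad \|P_t^{-1}P_{t-1}\|\le\|Q_t^{-1}Q_{t-1}\| .
\]

\section{Analysis}

We first state the original theorem and explain what must change in it. The proof of the corrected theorem consists of Lemma~\ref{lem:gram}, Lemma~\ref{lem:local} and Appendix~\ref{app:main}. It does not rely on the counterexample or on any result of \citet{WLWH22}.

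\subsection{Why does the original statement fail?}\label{sec:fail}

Fix $c_\mu\in(0,\frac14]$ and let
\[
\theta:=\frac L2\Big(1+\frac1{c_\eta}\Big)-2c_\mu\mu,\qquad V_t:=f(w_t)-f_*+\theta\|w_t-w_{t-1}\|^2 .
\]
Since $\frac1{2\eta}\le\theta\le\frac1\eta$, we have $E_t\le V_t\le4E_t$. Also $E_0=V_0$.

Theorem~3 of \citet{WLWH22} concerns plain HB. It assumes $\clubsuit$ and, for all $t$, that $H_t\succ0$, that $\spadesuit$ holds, and that
\begin{equation}\label{eq:cap}
(1-cs_t)^2\le\sqrt{(1-4\rho)\Big(1-\frac{c_\mu\mu}{\frac L4(1+\frac1{c_\eta})+\frac\theta2}\Big)} .
\end{equation}
It concludes that, for some $t_0=\tilde\Theta(L/\mu)$,
\begin{itemize}
\item[(C1)] $V_t\le(1-4\rho)^tV_0$ for all $t$;
\item[(C2)] $\|\Psi_t\|\le1-\frac{c\sqrt{c_\eta}}{2\sqrt{\kappa_t}}$ for all $t\ge t_0$;
\item[(C3)] $\|w_{T+1}-w_*\|=O\big(\prod_{t=t_0}^T(1-\Theta(1/\sqrt{\kappa_t}))\big)\|w_{t_0}-w_*\|$.
\end{itemize}
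(C2) is printed with an equality sign, but it is derived and used as an upper bound.

As \citet{GTD25b} point out, the proof of (C1) multiplies an inequality by the negative number $1-L\eta-2\theta\eta$. No other proof can close this gap.

\begin{proposition}\label{prop:false}
For all admissible $c,c_\eta,\tilde c,c_\mu$, there are a strongly convex $f\in C^\infty(\reals^2)$ with diagonal Hessian and a start $w_0=w_{-1}$ such that plain HB satisfies every hypothesis above, yet $\inf_t\|w_t-w_*\|>0$. Each of (C1), (C2) and (C3) then fails, whatever $t_0$ is.
\end{proposition}

The proof is in Appendix~\ref{app:false}. Non-convergence of HB is well known \citep{LRP16,GTD25a,FHDA26}, also from a start at rest \citep{L26}. The role of the proposition is to meet the exact hypotheses above for all values of the constants.

We keep only one consequence of \eqref{eq:cap}. Squaring it gives $1-4cs_t\le(1-cs_t)^4\le1-4\rho$. Hence the original hypotheses imply the following.

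\medskip
\noindent\textbf{Assumption $\diamondsuit$:} \textit{For all $t$, $H_t\succ0$ and $cs_t\ge\rho$.}

\medskip
\noindent Under $\diamondsuit$ we have $1/K\le\rho\le s_t\le1$.

\subsection{A shorter analysis}

The eigenvectors of $H_t$, and with them $P_t$, can change abruptly when $H_t$ changes a little. However, $\|P_t^{-1}P_{t-1}\|$ depends only on $P_tP_t^*$ and $P_{t-1}P_{t-1}^*$, and these products do not depend on the eigenbasis.

\begin{lemma}\label{lem:gram}
Assume $\clubsuit$ and $\diamondsuit$. If $\beta_t=(1-cs_t)^2$, then
\begin{equation}\label{eq:gram}
G_t:=P_tP_t^*=\begin{bmatrix}2\beta_tI&B_t\\ B_t&2I\end{bmatrix},\qquad \|P_t\|\le2,\qquad\|P_t^{-1}\|\le\frac K2 .
\end{equation}
If also $\beta_{t-1}=(1-cs_{t-1})^2$, then
\begin{equation}\label{eq:psi}
\|\Psi_t\|\le1-cs_t+\tfrac14K^3\eta L_H\|w_t-w_{t-1}\| .
\end{equation}
\end{lemma}

\begin{proof}
The columns $(\zeta u,u)$ and $(\bar\zeta u,u)$ contribute
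\[
\begin{bmatrix}2|\zeta|^2&\zeta+\bar\zeta\\ \zeta+\bar\zeta&2\end{bmatrix}\otimes uu^\top
=\begin{bmatrix}2\beta_t&b\\ b&2\end{bmatrix}\otimes uu^\top
\]
to $P_tP_t^*$. Summing over $u$ gives the formula for $G_t$. Each $2\times2$ matrix here has trace in $(0,4]$. By \eqref{eq:b} and $r\ge1-c$, its determinant is $(2r-b)(2r+b)\ge2(1-c)^2\rho^2\ge16/K^2$. So the eigenvalues of $G_t$ lie in $[4/K^2,4]$, which proves \eqref{eq:gram}.

Let $\Delta:=\frac12\eta L_H\|w_t-w_{t-1}\|$. The smallest eigenvalue is $1$-Lipschitz in the spectral norm, and $H_f$ is $\frac{L_H}2$-Lipschitz. Therefore
\[
|s_t^2-s_{t-1}^2|\le\eta\|H_t-H_{t-1}\|\le\Delta,\qquad |\beta_t-\beta_{t-1}|\le2|s_t-s_{t-1}|\le\Delta/\rho\le K\Delta .
\]
The formula for $G_t$ now gives $\|G_t-G_{t-1}\|\le3|\beta_t-\beta_{t-1}|+\eta\|H_t-H_{t-1}\|\le4K\Delta$. Hence
\[
\|P_t^{-1}P_{t-1}\|^2=\|P_t^{-1}G_{t-1}(P_t^{-1})^*\|=\|I+P_t^{-1}(G_{t-1}-G_t)(P_t^{-1})^*\|\le1+K^3\Delta .
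\]
Thus $\|\Psi_t\|\le(1-cs_t)\sqrt{1+K^3\Delta}\le1-cs_t+\frac12K^3\Delta$.
\end{proof}

The $2\times2$ matrices in this proof, with their trace and determinant, were used by \citet{WLA21} to bound the condition number of a single $P$. What we add is to assemble them in the original coordinates and to subtract the results at two consecutive times. One can view $z^\top G_t^{-1}z$ as an energy that $A_t$ multiplies by exactly $\beta_t$, in the spirit of the energy of \citet{O23} for quadratics. Comparing such energies at consecutive times is the classical method for slowly varying linear systems \citep{D70}.

By \eqref{eq:psi}, a small state gives a fast rate. By \eqref{eq:tele}, a fast rate keeps the state small. The next lemma combines the two.

\begin{lemma}\label{lem:local}
Assume $\clubsuit$ and $\diamondsuit$. Let $\tau\ge0$ be any time such that $\eta L_H\|z_\tau\|\le K^{-5}$ and $\beta_t=(1-cs_t)^2$ for all $t\ge\tau$. Then $\|\Psi_t\|\le1-cs_t/2$ for all $t>\tau$, and
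\begin{equation}\label{eq:state}
\|z_t\|\le K\prod_{j=m}^{t-1}\Big(1-\frac{cs_j}2\Big)\|z_m\|\qquad\text{for all }t\ge m\ge\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $t>\tau$, and suppose that the bound on $\|\Psi_j\|$ holds for $\tau<j<t$. By \eqref{eq:tele} and \eqref{eq:gram}, $\|w_t-w_{t-1}\|\le2\|z_t\|\le2K\|z_\tau\|$. So the last term of \eqref{eq:psi} is at most $1/(2K)\le\rho/2\le cs_t/2$, which completes the induction. Inserting these bounds in \eqref{eq:tele} gives \eqref{eq:state}.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with the parameters \eqref{eq:par} and
\begin{equation}\label{eq:tau}
\tau:=\Big\lceil\frac1\rho\log\Big(K^7\big(1+L_H\sqrt{\eta^3V_0}\big)\Big)\Big\rceil=\tilde\Theta\Big(\frac L\mu\Big).
\end{equation}
Assume $\clubsuit$, and assume that the iterates satisfy $\diamondsuit$, as they do if $H_t\succ0$ and \eqref{eq:cap} holds for all $t$. Then there is a time $t_0$ with $\tau<t_0\le\tau+2+\frac4\rho\log(3K)$, so that $t_0=\tilde\Theta(L/\mu)$, for which the following hold.
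\begin{itemize}
\item[(i)] For all $t\ge0$, $\ V_t\le4E_t\le4e^{-\rho t}V_0=4\big(1-\Theta(\frac\mu L)\big)^tV_0$.
\item[(ii)] For all $t\ge t_0$, $\ \displaystyle\|\Psi_t\|\le1-\frac{c\sqrt{c_\eta}}{2\sqrt{\kappa_t}}$.
\item[(iii)] For all $T\ge t_0$, $\ \displaystyle\|w_{T+1}-w_*\|\le\prod_{t=t_0}^T\Big(1-\frac{c\sqrt{c_\eta}}{4\sqrt{\kappa_t}}\Big)\|w_{t_0}-w_*\|$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It checks that the safeguard brings $z_\tau$ within the range of Lemma~\ref{lem:local}, and then selects $t_0$.

Let us compare the theorem with the original claims. Part (ii) is exactly (C2). Part (iii) is (C3), with the constant in the $O(\cdot)$ equal to one. Part (i) is (C1) with weaker constants. Some loss in (C1) is unavoidable under any momentum rule, as Example~2 below shows. The burn-in time has the order $L/(\tilde c\,c_\eta^2\mu)$ up to a logarithm, as in the original proof. Like the original, the theorem claims no acceleration during the burn-in.

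If a run of plain HB satisfies (C1), then $E_t\le V_t\le e^{-2\rho t}E_0$ for all $t$. Line~5 is then never triggered, and the two methods have the same iterates. So Theorem~\ref{thm:main} covers every run on which the original theorem is true. It also shows that \emph{for plain HB, (C1) implies (C2) and (C3) without $\spadesuit$}.

The safeguard is a restart rule, in the spirit of \citet{OC15} and of the Lyapunov monitoring of \citet{DKP18}. It uses $f_*$, just as the original momentum rule uses $w_*$. The proof applies unchanged if one simply takes $\beta_t=0$ for all $t<\tau$, which is a GD warm-up as in \citet{L26}.

The same argument gives the corrected form of the original result for a constant momentum parameter.

\begin{corollary}[Constant $\beta$]
Let $\lambda_*>0$ satisfy $c\sqrt{\eta\lambda_*}\ge\rho$, and use $\beta_t=(1-c\sqrt{\eta\lambda_*})^2$ in line~4 of Algorithm~\ref{alg}. If $\clubsuit$ holds and $H_t\succeq\lambda_*I$ for all $t$, then the conclusions of Theorem~\ref{thm:main} hold with $L/\lambda_*$ in place of $\kappa_t$.
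\end{corollary}

\begin{proof}
The only properties of $s_t$ used in the proofs are $cs_t\ge\rho$, $\ s_t^2I\preceq\eta H_t\preceq I$, and $|s_t^2-s_{t-1}^2|\le\eta\|H_t-H_{t-1}\|$. The constant sequence $s_t=\sqrt{\eta\lambda_*}$ has all three.
\end{proof}

\section{Examples}

\subsection{Example 1: average Hessians that do not commute}

We adapt the one-dimensional Example~2 of \citet{WLWH22}. Let $v_1,v_2$ be unit vectors that are neither parallel nor orthogonal, write $x_i:=\langle v_i,w\rangle$, and set $f(w):=\|w\|^2+\frac32(\sin^2x_1+\sin^2x_2)$. Then $w_*=0$, and we may take $L=8$ and $L_H=12$. The Hessian has a negative eigenvalue where $x_1=x_2=\pi/2$, so $f$ is not convex. Since $\sin(2x)/x\ge-2/\pi$,
\[
H_f(w)=2I+\frac32\sum_{i=1}^2\frac{\sin 2x_i}{x_i}\,v_iv_i^\top\succeq\lambda_*I,\qquad\lambda_*:=2-\frac6\pi>0 .
\]
From $\|\nabla f(w)\|\ge\lambda_*\|w\|$ and $f(w)\le\frac L2\|w\|^2$, the function is $\mu$-PL with $\mu=\lambda_*^2/L$. If $\tilde c\le c$, then $\rho\le c\eta\lambda_*\le cs_t$, so $\diamondsuit$ holds. Theorem~\ref{thm:main} therefore applies from every initial point, although the matrices $H_f(w)$ have no common eigenbasis.

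\subsection{Example 2: the constant in (C1)}

Take $f(x,y)=\frac12(x^2+\mu y^2)$ with a small $\mu>0$, and let $L=c_\eta=1$ and $w_0=w_{-1}=(1,0)$. Then $w_1=0$ whatever the momentum is, and $V_1=\theta=1-2c_\mu\mu>\frac12=V_0$. So a bound on $V_t$ that holds for all $t$ needs a leading constant greater than one.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Burn-in.} A step with $\beta_t=0$ is a GD step. As in \citet{P63}, smoothness and PL give
\[
E_{t+1}\le f(w_t)-f_*-\Big(\frac\eta2-\frac\eta4\Big)\|\nabla f(w_t)\|^2\le\Big(1-\frac{\eta\mu}2\Big)(f(w_t)-f_*)\le e^{-2\rho}E_t .
\]
Every other step before time $\tau$ has passed the test in line~5. By induction,
\begin{equation}\label{eq:burn}
E_t\le e^{-2\rho t}V_0\qquad\text{for all }t\le\tau .
\end{equation}

\textbf{Parts (i) and (ii).} By $\diamondsuit$ and smoothness, $\rho^2\|\xi_t\|\le\|\eta H_t\xi_t\|=\eta\|\nabla f(w_t)\|\le\sqrt{2\eta E_t}$. Hence
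\[
\|z_t\|\le2\|\xi_t\|+\|w_t-w_{t-1}\|\le\big(2\sqrt2\rho^{-2}+2\big)\sqrt{\eta E_t}\le K^2\sqrt{\eta E_t}.
\]
With \eqref{eq:burn}, this gives $\|z_\tau\|\le K^2e^{-\rho\tau}\sqrt{\eta V_0}$, and so $\eta L_H\|z_\tau\|\le K^{-5}$ by \eqref{eq:tau}. Lemma~\ref{lem:local} now gives (ii) for every $t>\tau$. For $t\ge\tau$, smoothness, \eqref{eq:state} and \eqref{eq:tau} give
\[
\eta E_t\le\tfrac12\|\xi_t\|^2+\tfrac14\|\xi_t-\xi_{t-1}\|^2\le\|z_t\|^2\le K^2e^{-\rho(t-\tau)}\|z_\tau\|^2\le K^6e^{-\rho\tau}e^{-\rho t}\eta V_0\le e^{-\rho t}\eta V_0 .
\]
Together with \eqref{eq:burn}, this proves (i).

\textbf{Part (iii).} Inequality \eqref{eq:state} is already an accelerated bound on $z_t$. It remains to choose $t_0$ so that the factor $K$ and the previous iterate drop out. For $t>\tau$, put
\[
\pi_t:=\prod_{j=\tau}^{t-1}\Big(1-\frac{cs_j}4\Big),\qquad R_t:=\frac{\|\xi_t\|}{\pi_t}.
\]
Let $m:=\tau+2$ and $R:=\max\{R_{m-1},R_m\}$. Then $\|z_m\|\le(\pi_m+\pi_{m-1})R\le3\pi_mR$. Since $1-\frac x2\le(1-\frac x4)^2$, inequality \eqref{eq:state} gives, for $t\ge m$,
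\[
R_t\le\frac K{\pi_t}\Big(\frac{\pi_t}{\pi_m}\Big)^2\|z_m\|\le3K\frac{\pi_t}{\pi_m}R\le3Ke^{-\rho(t-m)/4}R .
\]
Thus $R_t\le R$ once $t\ge m+\frac4\rho\log(3K)$. So the maximum of $R_t$ over $t>\tau$ is attained at some $t_0\le m+\frac4\rho\log(3K)$. The inequality $R_{T+1}\le R_{t_0}$ is (iii).
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Like \citet[Section~4]{L26}, we start from a periodic orbit of the undamped method on a quadratic. They adjust the gradient at the points of the orbit to cancel the damping. An orbit that starts at rest passes through the same points in both directions, so we adjust the curvature there instead. The damping then acts as a small, non-resonant force.

\begin{proof}
\textbf{The function.} Take $L=c_\eta$, so that $\eta=1$. Let $N$ be a multiple of $4$, large enough that $\omega:=2\pi/N$ satisfies $h:=2-2\cos\omega\le L/2$. The periodic sequence $a_t:=\cos(\omega(t+\frac12))$ satisfies
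\begin{equation}\label{eq:orbit}
a_{-1}=a_0,\qquad a_{t+1}=a_t-ha_t+(a_t-a_{t-1}).
\end{equation}
It never vanishes, because $a_t=0$ would force the odd number $2t+1$ to equal $N/2$ modulo $N$. Let $X$ be its finite set of values. Choose $\delta>0$ such that distinct points of $X\cup\{0\}$ are more than $10\delta$ apart.

Fix $\varphi\in C^\infty(\reals)$, supported in $[-5,5]$, with $\varphi(x)=x$ on $[-1,1]$ and $-\frac12\le\varphi'\le1$. Define $g$ by $g(0)=0$ and
\[
g'(x)=hx+h\delta\sum_{a\in X}\varphi\Big(\frac{x-a}\delta\Big).
\]
The summands have disjoint supports that avoid $0$. So $g'(0)=0$, $\ h/2\le g''\le2h\le L$, the derivative $g'''$ is bounded, and
\begin{equation}\label{eq:affine}
g'(a+q)=ha+2hq\qquad\text{for }a\in X\text{ and }|q|\le\delta .
\end{equation}
For $0<\mu<h/2$, let $f(x,y):=g(x)+\frac\mu2y^2$ and $w_0=w_{-1}:=(a_0,0)$. Below, $g$ is fixed and $\mu\to0$.

\textbf{The hypotheses.} The function $f$ is $\mu$-strongly convex, and hence $\mu$-PL. It satisfies $\clubsuit$, with $w_*=0$. The iterates have the form $w_t=(x_t,0)$. Each $H_t$ is diagonal, with first entry at least $h/2$ and second entry $\mu$. So $H_t\succ0$, and its ordered eigenbasis does not depend on $t$, which gives $\spadesuit$. The momentum is the constant $\beta=(1-c\sqrt\mu)^2$. The right side of \eqref{eq:cap} is $1-O(\mu)$, so \eqref{eq:cap} holds for small $\mu$.

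\textbf{The trajectory.} Put $\varepsilon:=1-\beta$, and define $q_{-1}=q_0=0$ and
\begin{equation}\label{eq:forced}
q_{t+1}=(1+\beta-2h)q_t-\beta q_{t-1}-\varepsilon(a_t-a_{t-1}).
\end{equation}
With $\nu:=1-e^{-i\omega}$, substitution shows that a particular solution of this recurrence is
\[
p_t:=\operatorname{Re}\Big(\frac{-\varepsilon\nu}{h+\varepsilon\nu}\,e^{i\omega(t+1/2)}\Big).
\]
Since $\operatorname{Re}\nu\ge0$ and $|\nu|\le2$, we have $|p_t|\le2\varepsilon/h$.

The difference $q_t-p_t$ solves the homogeneous recurrence, with initial values $O(\varepsilon)$. As $\mu\to0$, the characteristic roots of that recurrence tend to the two non-real roots of $x^2-2(1-h)x+1$. For small $\mu$ they therefore form a pair $\zeta,\bar\zeta$, with $|\zeta|=\sqrt\beta<1$ and $\operatorname{Im}\zeta$ bounded away from zero. It follows that $q_t-p_t=\operatorname{Re}(C\zeta^{t+1})$ with $|C|=O(\varepsilon)$. Hence $\sup_t|q_t|=O(\varepsilon)$, which is at most $\delta$ for small $\mu$.

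By \eqref{eq:orbit}, \eqref{eq:affine} and \eqref{eq:forced}, the sequence $a_t+q_t$ then satisfies the HB recursion for $g$, with the same initial values as $x_t$. So $x_t=a_t+q_t$, and $|x_t|\ge9\delta$ for all $t$.

Each of (C1), (C2) and (C3) would imply $w_t\to w_*$. For (C1) this follows from strong convexity. For (C2) it follows from \eqref{eq:tele}, \eqref{eq:gram} and $\kappa_t=L/\mu$. For (C3) it is immediate. So all three fail.
\end{proof}

\end{document}
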